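\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A critical width for tangent space estimation]{A critical width for tangent space estimation\\ under Gaussian local sampling}
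\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Principal Component Analysis (PCA) finds the tangent space of a manifold only in neighborhoods where the tangential variance exceeds the normal variance. We determine what arbitrary estimators can achieve on both sides of this limit when the intrinsic dimension $m$ is large. We observe $K\le c_0m^2$ points of an $m$-dimensional manifold in $\R^n$, too few to determine a quadratic form. Their projections on the tangent space at a point $P$ are isotropic Gaussian with root mean square radius $r$. Let $\kappa$ be a known bound on the curvature at $P$, and fix $\lambda=\kappa r$. For quadratic embeddings and every $n>m$, the minimax error in the largest principal angle is, up to powers of $\log m$, equal to $\min\{1,\sqrt{m/K}\}$ if $\lambda<\sqrt2$ and to $\min\{1,m^{3/2}/K\}$ if $\lambda>\sqrt2$. The required number of samples therefore jumps from about $m$ to about $m^{3/2}$ at the width where PCA stops working. We also obtain the minimax rate for smooth embeddings and Gaussian noise whose standard deviation is at most that of a tangential coordinate. The rates are attained in polynomial time, without any genericity assumption on the curvature. The upper bounds also hold for uniform sampling from a tangent cube.
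\end{abstract}

\maketitle

\section{Introduction}
\noindent Many sets of high-dimensional signals lie near a manifold whose dimension is much smaller than that of the ambient space. Methods that learn such a manifold, for example \cite{DG,ZZ}, often begin by estimating its tangent spaces from nearby samples. Two quantities govern this step: the size of the neighborhood (the \emph{sampling width}) and the number of samples in it (the \emph{sampling density}). When the intrinsic dimension $m$ is large, the width is expensive to reduce, since halving the radius of a neighborhood divides its volume by about $2^m$. It is thus important to know what can be done with a wide neighborhood that holds few samples.

The aim of this work is to find the exact trade-off between width and density. Tyagi, Vural and Frossard \cite{TVF} posed this problem in a local model, where the projections of the samples on the tangent space $T_PS$ of a manifold $S$ have a prescribed distribution. They gave sufficient conditions for the success of PCA, explicit in the dimensions and the curvature. Their width condition ensures that the correlation matrix $D$ of the normal components has smaller spectral radius than the tangential variance. In their experiments with wider neighborhoods, the error of PCA tends to $90^\circ$. This leaves open whether the separation of the two spectra is needed only by PCA, or whether it marks a change in the difficulty of the problem itself.

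Later analyses of local PCA rely on the same separation. Kaslovsky and Meyer \cite{KM} treat quadratic embeddings with Gaussian noise. Little, Maggioni and Rosasco \cite{LMR} show that order $m\log m$ local samples suffice at scales where the local covariance has a spectral gap. Singer and Wu \cite{SW} study shrinking neighborhoods, and Lim, Oberhauser and Nanda \cite{LON} give explicit constants for a radius that decreases polynomially in $m$. Another group of methods fits a polynomial to the neighborhood \cite{CC,AL}. In this way Aamari and Levrard \cite{AL} obtain minimax rates for fixed $m$ as the sample size grows. Determining even one quadratic form, however, takes $m(m+1)/2$ points. The recent estimator of \cite{CLY} uses derivatives of the noisy density, and its rate has the ambient dimension in the exponent.

Higher moments have long been used to find subspaces that the covariance does not reveal, notably in source separation \cite{Cardoso} and non-Gaussian component analysis \cite{TV}. Those models assume independent components, whereas the normal components of a manifold are functions of the tangential ones. The closest model is that of Chen, Li, Li and Zhang \cite{CLLZ}. They learn an entire quadratic transformation of a Gaussian vector from polynomially many samples, provided that its coefficients are randomly perturbed and that the ambient dimension is at least about $m^2$. We are not aware of earlier optimal rates for tangent spaces when the spectra overlap and the samples are too few to fit the curvature.

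Our contributions concern this regime. Throughout, the number of samples is $K\le c_0m^2$, and the product $\lambda$ of the curvature bound and the sampling radius is fixed. First, for Gaussian tangential coordinates we prove that the spectral separation is a threshold for all estimators. Up to logarithmic factors, a small constant error needs $m$ samples if $\lambda<\sqrt2$ and $m^{3/2}$ samples if $\lambda>\sqrt2$ (Theorem \ref{thm:quad}). Second, we construct a polynomial-time estimator that attains the latter rate for every embedding satisfying the curvature bound. It also applies to the uniform sampling of \cite{TVF}. Third, for Gaussian sampling we determine the cost of higher-order terms and of noise, the latter being an extension proposed in \cite{TVF} (Theorem \ref{thm:smooth}). Finally, we show that order $m^{3/2}$ samples are also necessary for uniform sampling from a ball, when $\lambda$ exceeds an absolute constant and $n\ge2m$ (Theorem \ref{thm:ball}).

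Section \ref{sec:setup} formulates the problem and Section \ref{sec:main} states the results. Section \ref{sec:analysis} develops the estimator and the lower bounds through a sequence of lemmas, which are proved in Appendix \ref{app}. Sections \ref{sec:disc} and \ref{sec:concl} compare the results with earlier work and list what remains open.

\section{Problem Formulation}\label{sec:setup}

\subsection{Notations}
We write $|x|$ for the Euclidean norm, and $\|X\|$, $\|X\|_F$, $\|X\|_*$ for the operator, Frobenius and nuclear norms of a matrix. The norm of a multilinear map is its supremum over unit vectors. Transposition is denoted by $X^T$, conjugate transposition by $X^*$, and $\sym X=(X+X^T)/2$. Distances, projections and norms of linear maps on spaces of matrices refer to the Frobenius inner product.

The letters $c,C$ denote positive constants that depend only on the parameter $\lambda$ defined below, and $m$ is assumed to exceed such a constant. An event is \emph{overwhelming} if it fails with probability at most $\exp(-c\log^2m)$. We write $A\prec B$ if $A\le(\log m)^CB$ on an overwhelming event.

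\subsection{Framework}
As in \cite{TVF}, the manifold is a graph over its tangent space,
\[
S=\{P+x+f(x):x\in T_PS\}\subset\R^n,\qquad f:T_PS\to T_PS^\perp,\quad f(0)=0,\quad\nabla f(0)=0 .
\]
For $\kappa>0$ and $C_s\ge0$, we consider the class of all such $m$-dimensional manifolds for which $f$ is $\mathcal C^3$ and
\begin{equation}\label{eq:class}
\|\nabla^2f(0)\|\le\kappa,\qquad\sup_x\|\nabla^3f(x)\|\le C_s .
\end{equation}
Thus $\kappa$ bounds the principal curvatures at $P$ in all normal directions. The embedding is \emph{quadratic} if $C_s=0$. We observe
\[
P_i=P+x_i+f(x_i)+\sigma\nu\,\xi_i,\qquad i=1,\dots,K,
\]
where all $x_i$ and $\xi_i$ are independent, $\xi_i\sim N(0,I_n)$, and $0\le\sigma\le1$. In some unknown orthonormal basis of $T_PS$, the coordinates of $x_i$ are i.i.d.\ with variance $\nu^2$. They follow $N(0,\nu^2)$ under \emph{Gaussian sampling}, and are uniform on $[-\sqrt3\nu,\sqrt3\nu]$ under \emph{cube sampling}. Cube sampling is the model of \cite{TVF}. Gaussian sampling is the only model with i.i.d.\ coordinates that does not depend on the choice of basis. The sampling radius and the two scale-free parameters of the problem are
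\[
r=\nu\sqrt m,\qquad\lambda=\kappa r,\qquad\eta=C_sr^2 .
\]
Our upper bounds use $f$ only on the ball $|x|\le2r$.

\subsection{Problem statement}
Let $\Pi$ and $\widehat\Pi$ be the orthogonal projectors on $T_PS$ and on an $m$-dimensional estimate $\widehat T_PS$. Then $\|\widehat\Pi-\Pi\|$ is the sine of their largest principal angle. The minimax error is
\[
\cR=\inf_{\widehat\Pi}\ \sup_S\ \big(\E\|\widehat\Pi-\Pi\|^2\big)^{1/2},
\]
where $S$ ranges over the class \eqref{eq:class}. Estimators may be randomized, and may use $m,\nu,\sigma,\kappa,C_s$ and the type of sampling. The lower bounds also allow them to know $P$, but our estimators do not use it. We address the two questions of \cite{TVF} for arbitrary estimators.
\begin{itemize}[leftmargin=*]
\item \emph{Question 1:} Up to which width can $T_PS$ be estimated from a number of samples nearly linear in $m$?
\item \emph{Question 2:} Below and beyond that width, which sampling density is necessary and sufficient for a given error?
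\end{itemize}

\section{Main results}\label{sec:main}
\noindent In this section $c_0\in(0,1)$ is an absolute constant, and
\[
\psi=\begin{cases}\sqrt{m/K}&\text{if }\lambda<\sqrt2,\\ m^{3/2}/K&\text{if }\lambda\ge\sqrt2.\end{cases}
\]

\subsection{Quadratic embedding at $P$}
We begin with the case in which curvature is the only source of error. It is contained in Theorem \ref{thm:smooth} below.

\begin{theorem}[Quadratic embeddings]\label{thm:quad}
Fix $\lambda>0$ with $\lambda\ne\sqrt2$, and consider Gaussian sampling with $C_s=\sigma=0$. For $m\ge m_0(\lambda)$, $n>m$ and $1\le K\le c_0m^2$,
\[
c\min\{1,\psi\}\le\cR\le(\log m)^C\,\psi .
\]
The upper bound is attained in time polynomial in $n$.
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:quad}.}
The largest normal variance in the class is $\lambda^2\nu^2/2$. Hence $\lambda<\sqrt2$ is the separation condition of \cite{TVF}, applied to centered data. Under this condition PCA is optimal up to logarithms. Once it is violated by any fixed margin, every estimator needs order $m^{3/2}$ samples, even for a hypersurface observed without noise. The exponent then stays at $3/2$ for every larger fixed $\lambda$, whatever the codimension and the correlations between the normal components. This sample size is far too small for fitting: with $K\ll m^2$, a generic $m$-plane carries a quadratic graph through all the samples.

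\subsection{Smooth embedding of $S$ in $\R^n$}
We now allow higher-order terms and noise.

\begin{theorem}[Smooth embeddings with noise]\label{thm:smooth}
Fix $\lambda>0$. Let $m\ge m_0(\lambda)$, $n>m$, $1\le K\le c_0m^2$, $\eta\ge0$ and $0\le\sigma\le1$, and put
\[
\cE=\psi+\eta+\sigma\sqrt{n/K}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Under Gaussian or cube sampling, there is an estimator computable in time polynomial in $n$ such that, for every $S$ in the class \eqref{eq:class}, $\|\widehat\Pi-\Pi\|\le(\log m)^C\cE$ with probability at least $1-\exp(-c\log^2m)$.
\item Under Gaussian sampling with $\lambda\ne\sqrt2$, we have $\cR\ge c\min\{1,\cE\}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:smooth}.}
Since $\cE\ge m^{-1/2}$, the failure probability in (i) is negligible, and the two parts determine $\cR$ up to logarithms. The three sources of error add. The term $\eta$ is a bias that no method removes in this range of $K$. The ambient dimension enters only through the noise, at the same cost as for a flat manifold. In particular, the noise vectors may be much longer than the sampling radius. Table \ref{tab} lists the resulting sampling conditions.

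\begin{table}[ht]
\begin{tabular}{|c|c|c|}\hline
Sampling width&Sampling density $K$&Estimator\\\hline
$\kappa r<\sqrt2$&$m\tau^{-2}+\sigma^2n\tau^{-2}$&centered PCA\\\hline
$\kappa r>\sqrt2$&$m^{3/2}\tau^{-1}+\sigma^2n\tau^{-2}$&Section \ref{sec:wide}\\\hline
\end{tabular}
\medskip
\caption{Samples necessary and sufficient, up to logarithms, for a small error $\tau$ under Gaussian sampling. The table applies when $\tau\ge(\log m)^C\eta$ and the listed density is at most $m^2/(\log m)^C$.}\label{tab}
\end{table}

The need for $m^{3/2}$ samples is not peculiar to the Gaussian law. It also arises in the sampling model of \cite{KM}.

\begin{theorem}[Sampling from a ball]\label{thm:ball}
Let the $x_i$ be uniform in the ball of radius $\nu\sqrt{m+2}$ of $T_PS$, and let $C_s=\sigma=0$. There are absolute constants $\lambda_0,m_0,c>0$ such that $\cR\ge c$ whenever $\lambda\ge\lambda_0$, $m\ge m_0$, $n\ge2m$ and $K\le cm^{3/2}$.
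\end{theorem}

\section{Analysis}\label{sec:analysis}
\noindent From now on we rescale so that $\nu=1$. Then $\kappa=\lambda/\sqrt m$ and $C_s=\eta/m$.

\subsection{Framework for tangent space estimation}
A real or complex random vector is called \emph{$a$-regular} if it has mean zero and is an $a$-Lipschitz function of a standard Gaussian vector. The first lemma collects consequences of known inequalities \cite{Pisier,Tropp,Minsker}.

\begin{lemma}\label{lem:conc}
Let $u$ and $u'$ be $a$-regular and $a'$-regular functions of the same Gaussian vector.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $|u|\prec(\E|u|^2)^{1/2}+a$. For every matrix $X$ and $p\ge2$,
\[
\big\||Xu|\big\|_{L^p}\le C\sqrt p\,a\|X\|_F,\qquad\|u^TXu'-\E u^TXu'\|_{L^p}\le Cp\,aa'\|X\|_F .
\]
\item Let $Q_j$ be real matrices with at most $m^C$ rows and columns, such that $\|\sum Q_jQ_j^T\|$ and $\|\sum Q_j^TQ_j\|$ are at most $s^2$. Then $\|\sum u_jQ_j\|\prec as$.
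\item Let $H$ be a random matrix of any size with $\E\|H\|_F^2\le m^C$, and let $b,v\ge1$. Suppose that $\|H\|\le b$ on an overwhelming event $\Omega$, and that $\|\E HH^*1_\Omega\|$ and $\|\E H^*H1_\Omega\|$ are at most $v^2$. Then the average $\bar H$ of $k\le m^2$ independent copies satisfies $\|\bar H-\E H\|\prec v/\sqrt k+b/k$.
\end{enumerate}
\end{lemma}

In the upper bounds, $x=(x_1,\dots,x_m)$ denotes the tangential coordinates of one sample, and we may assume $\eta\le1$. Put $h_{ij}=\partial_i\partial_jf(0)$ and
\begin{equation}\label{eq:q}
q(x)=\sum_{i<j}h_{ij}x_ix_j+\frac12\sum_ih_{ii}(x_i^2-1),\qquad w=x+q(x),\qquad D=\E\,qq^T .
\end{equation}
Thus $\E ww^T=\Pi+D$, and $D$ is the centered version of the correlation matrix of \cite{TVF}. We set $\beta=\frac12\E(x_1^2-1)^2$, which equals $1$ for Gaussian sampling and $2/5$ for cube sampling.

Let $\bar x$ be the point nearest to $x$ in the ball of radius $2\sqrt m$. For both sampling laws, $\bar x$ is a $C$-Lipschitz function of a standard Gaussian vector, and $\Prob(\bar x\ne x)\le e^{-cm}$. We may therefore replace $x$ by $\bar x$ in all samples. On this ball, $q$ is $2\lambda$-Lipschitz and $f-q$ is $2\eta$-Lipschitz. Our estimators are invariant under translations, so we may take the samples to be independent copies of
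\begin{equation}\label{eq:model}
z=y+\sigma\xi,\qquad y=\bar w+y'.
\end{equation}
Here $\bar w$ is $\bar x+q(\bar x)$ minus its mean. It is $C$-regular and satisfies $\E|w-\bar w|^4\le e^{-cm}$. The remainder $y'$ is a $C\eta$-regular function of the same Gaussian vector.

\subsection{Accuracy of tangent space estimation below the critical width}
Let $\widehat\Sigma$ be the centered sample covariance of $k$ samples, minus $\sigma^2I$.

\begin{lemma}\label{lem:pca}
We have $\|D\|\le\lambda^2/2$ and $\Tr D\le\lambda^2m/2$. If $m+\sigma^2n\le k\le m^2$, then
\[
\|\widehat\Sigma-\Pi-D\|\prec\eta+\sqrt{(m+\sigma^2n)/k}.
\]
\end{lemma}

For $\lambda<\sqrt2$, the leading $m$-dimensional eigenspace of $\Pi+D$ is $T_PS$, with a gap of at least $1-\lambda^2/2$. This gives the upper bound for PCA, by an argument of the same type as those in \cite{TVF,KM,LMR}.

\subsection{Moment identities for the tangent space}
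Let now $\lambda\ge\sqrt2$, and put
\[
k=\lfloor K/\log^3m\rfloor,\qquad\eps=(\log m)^{C_0}\cE .
\]
We may assume that $\eps$ is below a small constant, since Theorem \ref{thm:smooth}(i) is otherwise trivial. Then $k\ge m+\sigma^2n$ for $C_0\ge2$. As $K\le m^2$, we also have $m^{-1/2}\le\sqrt{m/K}\le\cE$. We take $C_0$ so large that the quantities shown below to be $\prec\cE$ are at most $\eps$. Those bounds do not depend on $C_0$.

PCA can no longer find $T_PS$, but it can still remove most of the ambient space.

\begin{lemma}\label{lem:red}
Suppose that $\|\widehat\Sigma-\Pi-D\|\le\eps$. Let $V$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalues at least $1/2$. Then $N=\dim V\le Cm$. The projection of a new sample on $V$ again has the form \eqref{eq:model}, with the same curvature bound, a $C\eps$-regular remainder $y'$, and a tangent projector within $C\eps$ of $\Pi$ in operator norm.
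\end{lemma}

We henceforth work in $V=\R^N$. The symbols $\Pi,D,w,y,z$ refer to the projected model, $\Pi^\perp=I-\Pi$, and $\widehat\Sigma$ is restricted to $V$. With $\Sigma=\E yy^T$, Lemma \ref{lem:conc}(a) gives
\begin{equation}\label{eq:cov}
\|\widehat\Sigma-\Sigma\|+\|\Sigma-\Pi-D\|\le C\eps .
\end{equation}
Let $\Sym$ be the space of real symmetric $N\times N$ matrices, with an orthonormal basis $(E_\alpha)$. For a symmetric tensor $M$ of order three, let $M_a=(M_{abc})_{b,c}$ and $M_\theta=\sum_a\theta_aM_a$. For such a tensor, and for a linear map $L:\Sym\to\Sym$, define the norms
\[
\|M\|_\flat=\sup_{|\theta|=1}\|M_\theta\|_F=\Big\|\sum_aM_a^2\Big\|^{1/2},\qquad\|L\|_\flat=\Big\|\sum_\alpha L(E_\alpha)^2\Big\|^{1/2}.
\]
For two symmetric tensors and $X,Y\in\Sym$, put
\[
\Phi_{M,M'}(X,Y)=\sum_{c,d}Y_{cd}M_cXM'_d=\big(\Tr(M_aXM'_bY)\big)_{a,b}.
\]
We apply the Cauchy--Schwarz inequality to $\Tr(M_\theta XM'_{\theta'}Y)$ and to $\ip{Z,\Phi_{M,M'}(X,Y)}=\sum Y_{cd}\ip{M_cZ,XM'_d}$. This gives
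\begin{equation}\label{eq:phi}
\|\Phi_{M,M'}(X,Y)\|\le\|M\|_\flat\|M'\|_\flat\|X\|\|Y\|,\qquad\|\Phi_{M,M'}(X,Y)\|_F\le\|M\|_\flat\|M'\|_\flat\|X\|_F\|Y\| .
\end{equation}
From here on $M=\E y^{\otimes3}$, and $\cC:\Sym\to\Sym$ is defined by $\ip{\cC(X),Y}=\Cov(y^TXy,y^TYy)$.

\begin{lemma}\label{lem:id}
We have $0\preceq\cC\preceq C$ and
\begin{equation}\label{eq:four}
\|(\cC+2\beta)\Pi-4\beta\Sigma\|_F\le C\eps\sqrt m .
\end{equation}
There is also a symmetric tensor $M^\circ$ with $\|M^\circ\|_\flat\le C$ and $\|M-M^\circ\|_\flat\le C\eps$, such that $\Phi=\Phi_{M^\circ,M^\circ}$, $L_Y=\Phi(\cdot,Y)$ and $A_a=\Pi M_a^\circ\Pi$ have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The matrix $\Phi(\Pi,\Pi)=(\ip{A_a,A_b})_{a,b}$ vanishes on the range of $\Pi$. Moreover $\Phi(\Pi,\Pi)\succeq2\beta D$ and $\|\Phi(\Pi,\Pi)-2D\|_F\le\lambda^2$.
\item $\Phi(\Pi,\Pi)=L_I(2\Pi-I)+\sum_aL_I(A_a)\,\Pi^\perp L_I(A_a)$.
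\item $\|\Phi(X,Y)\|\le Cm^{-1}\|X\|_F\|Y\|_F$. If $\|Y\|\le1$, then $\|L_Y\|\le C_1$ and $\|L_Y\|_\flat\le C_1$.
\end{enumerate}
\end{lemma}

Equation \eqref{eq:four} is a well-conditioned linear system for $\Pi$ that needs no spectral gap. It has order $m^2$ unknowns, however, which is too many for our sample. The third moments reduce their effective number. By (i), $\Pi\approx\Sigma-\frac12\Phi(\Pi,\Pi)$. By (ii), all unknowns in this expression are seen through the single operator $L_I$. We show next that this operator can be estimated from about $m^{3/2}$ samples, although $M$ itself is then estimated with a large error.

\subsection{Accuracy of tangent space estimation beyond the critical width}\label{sec:wide}
We estimate cumulants by Good's formula \cite{Good}. For $j\in\{3,4\}$ and independent samples $z_1,\dots,z_j$, let $\zeta=\sum_{l=1}^je^{2\pi\mathrm il/j}z_l$. This vector is $C$-regular. Its cumulants of order less than $j$ vanish, so $\E\zeta\zeta^T=0$ and $\E\zeta^{\otimes j}$ is $j$ times the $j$th cumulant of $z$. That cumulant is unaffected by the Gaussian noise. With $k$ independent copies of $\zeta$, define
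\[
\widehat M=\frac1{3k}\sum_{i=1}^k\re\zeta_i^{\otimes3}\quad(j=3),\qquad\widehat{\mathcal Q}(X)=\frac1{4k}\sum_{i=1}^k\re\big[(\zeta_i^TX\zeta_i)\zeta_i\zeta_i^T\big]\quad(j=4).
\]
Then $\E\widehat M=M$ and $\E\widehat{\mathcal Q}(X)=\cC(X)-2\Sigma X\Sigma$. Let $\widehat\Phi=\sym\Phi_{\widehat M,\widehat M'}$, where $\widehat M'$ is an independent copy of $\widehat M$. Every use of $\widehat\Phi$ or $\widehat{\mathcal Q}$ takes new samples, so all previously computed objects can be treated as fixed.

\begin{lemma}\label{lem:est}
For fixed $Y\in\Sym$ with $\|Y\|\le1$, on an overwhelming event,
\[
\|\widehat\Phi(\cdot,Y)-L_Y\|\le C\eps,\qquad\|\widehat\Phi(Y,Y)-\Phi(Y,Y)\|\le C\eps .
\]
\end{lemma}

The gain from multiplying two independent noisy estimates is familiar from the estimation of explained variance \cite{KV} and from spectral methods for tensors \cite{MS}. The operator $\sum_aM_a\otimes M_a$ appears in \cite{HSS}.

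Let $\widetilde L_Y$ minimize $\|L-\widehat\Phi(\cdot,Y)\|$ over linear maps $L:\Sym\to\Sym$ with $\|L\|_\flat\le C_1$. Since $L_Y$ is feasible, on an overwhelming event we have
\begin{equation}\label{eq:L}
\|\widetilde L_Y-L_Y\|\le C\eps,\qquad\|\widetilde L_Y\|+\|\widetilde L_Y\|_\flat\le C .
\end{equation}
For a matrix $W$ with rows indexed by pairs $(\alpha,\alpha')$ and columns by $\alpha''$, put
\[
\Theta(W)=\sym\sum_{\alpha,\alpha',\alpha''}W_{(\alpha,\alpha'),\alpha''}\,\widetilde L_I(E_\alpha)\,E_{\alpha''}\,\widetilde L_I(E_{\alpha'}).
\]
We search for $\Pi$ in the compact convex sets
\begin{align*}
\cF_0&=\big\{\widehat\Sigma-\tfrac12\widetilde L_I(Z)-\tfrac12\Theta(W):\ \|Z\|_F\le\sqrt N,\ \|W\|_*\le C_2m\big\},\\
\cF(Y,\rho)&=\big\{\widehat\Sigma-\tfrac12\widetilde L_Y(Y+2Z):\ \|Z\|_F\le\rho\sqrt m\big\},
\end{align*}
where $Z\in\Sym$ and $C_2$ is a large constant. The first set needs no initial guess, and the second refines a guess $Y$. Both nearly contain $\Pi$, and the noise of $\widehat{\mathcal Q}$ varies little over them. To state this, let $\osc(\Xi,\cF)=\sup_{Z,Z'\in\cF}\ip{\Xi,Z-Z'}$.

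\begin{lemma}\label{lem:sets}
Fix $X,Y\in\Sym$ with $\|X\|,\|Y\|\le1$ and $\|Y-\Pi\|_F\le\rho\sqrt m$. Suppose that \eqref{eq:L} holds for $I$ and for $Y$, and let $\Xi=\widehat{\mathcal Q}(X)-\E\widehat{\mathcal Q}(X)$. Then, on an overwhelming event,
\begin{align*}
\dist(\Pi,\cF_0)&\le C\eps\sqrt m,&\osc(\Xi,\cF_0)&\le\eps m,\\
\dist(\Pi,\cF(Y,\rho))&\le C(\eps+\rho^2)\sqrt m,&\osc(\Xi,\cF(Y,\rho))&\le\rho\eps m .
\end{align*}
\end{lemma}

We solve \eqref{eq:four} over such a set $\cF$ by projected gradient steps. Let $\mathcal B=\{X:0\preceq X\preceq I\}$, and let $\gamma>0$ be a constant with $\gamma(\|\cC\|+2\beta)\le1$. The \emph{descent on $\cF$} starts from $X_0=0$ and makes $\lceil(\beta\gamma)^{-1}\log m\rceil$ steps
\[
X_{t+1}=\proj_{\mathcal B}\proj_{\cF}\Big(X_t-\gamma\big[\widehat{\mathcal Q}(X_t)+2\widehat\Sigma X_t\widehat\Sigma+2\beta X_t-4\beta\widehat\Sigma\big]\Big).
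\]

\begin{lemma}\label{lem:desc}
Suppose that the noise $\Xi$ of $\widehat{\mathcal Q}(X_t)$ satisfies $\osc(\Xi,\cF)\le\omega$ at every step. Then the output $X\in\mathcal B$ of the descent satisfies $\|X-\Pi\|_F\le C\big(\dist(\Pi,\cF)+\sqrt\omega+\eps\sqrt m\big)$.
\end{lemma}

The complete estimator is as follows. Let $J=\lceil\log_2m\rceil$, $\rho_0=C_3\sqrt\eps$ and $\rho_{j+1}=\rho_j/2+C_3\eps$, where $C_3$ is a large constant.
\begin{enumerate}[leftmargin=*]
\item Compute $\widehat\Sigma$ and $V$ from $k$ samples, and project the other samples on $V$.
\item Let $Y_0$ be the output of the descent on $\cF_0$.
\item For $j=0,\dots,J-1$, let $Y_{j+1}$ be the output of the descent on $\cF(Y_j,\rho_j)$.
\item Return the leading $m$-dimensional eigenspace of $\widehat\Sigma-\frac1{2\beta}\widehat\Phi(Y_J,Y_J)$.
\end{enumerate}
The last step is PCA after subtracting the variance caused by curvature. It turns a bound on the average principal angle into a bound on the largest one.

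\subsection{Lower bounds}\label{sec:lower}
We use a random hypersurface in $\R^{m+1}$ whose normal coordinate imitates a tangential one. In the lower bounds, $X$ is the matrix whose rows are the tangential vectors $x_1,\dots,x_K$, the vector $y\in\R^K$ has entries $y_i=f(x_i)$, and $Z=[X,y]$. The next lemma is a van Trees inequality for rotations, in the spirit of \cite{Wahl}.

\begin{lemma}\label{lem:vt}
Let $Z$ have a Lipschitz density $p$ such that $\|Z\|_F|\nabla p(Z)|$ is integrable, and put
\[
s=\sum_{i=1}^K\big(y_i\nabla_{x_i}-x_i\partial_{y_i}\big)\log p\in\R^m,\qquad\cI=\E|s|^2 .
\]
Let $O$ be uniform on $SO(m+1)$ and independent of $Z$. Every unit vector $\hat u$ computed from $ZO^T$ satisfies
\[
\E\big[1-\ip{\hat u,Oe_{m+1}}^2\big]\ge\tfrac14\min\{1,m^2/\cI\}.
\]
\end{lemma}

Let $d=\lfloor m/2\rfloor$, and let $u,v\in\R^d$ be the first two blocks of $d$ coordinates of $x$. We take
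\begin{equation}\label{eq:prior}
f(x)=d^{-1}u^T\big(a\sqrt d\,U+bG\big)v,
\end{equation}
where $U$ is uniform on $SO(d)$ and $G$ is an independent standard Gaussian $d\times d$ matrix. The constants $a\in[0,1]$ and $b\in(0,1]$ depend on $\lambda$. The orthogonal part has the largest variance that its curvature allows, which gives the constant $\sqrt2$. The Gaussian part makes the law of $Z$ smooth.

\begin{lemma}\label{lem:fisher}
Consider Gaussian sampling from \eqref{eq:prior} with $K\le c_0m^2$. There is a probability density $p$, at most twice the density of $Z$, which satisfies the assumptions of Lemma \ref{lem:vt} and has
\[
\cI\le C\big(K+K^2/m+(1-a^2-b^2)^2Km\big).
\]
\end{lemma}

The last term is the information used by PCA. It vanishes when the normal variance $a^2+b^2$ equals $1$, and the curvature bound permits this once $\lambda>\sqrt2$. The proof uses Stein's method on the orthogonal group \cite{CM}, and the control of Fisher information by a Stein kernel after Gaussian smoothing \cite{LNP}.

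\section{Discussion}\label{sec:disc}
\noindent We first compare with \cite{TVF} in the cube model. In terms of the coordinatewise curvature $\mathcal K_{max}$ of that paper, one may take $\kappa=\sqrt{n-m}\,|\mathcal K_{max}|$. Its width condition for general $D$ then reads $\lambda^2<20/(5m+4)$, and its sampling density is $O(\tau^{-2}m^2\log n)$. Centering the data extends the range of PCA to $\lambda<\sqrt2$, and the estimator of Section \ref{sec:wide} covers every fixed $\lambda$. The two error measures differ. The parameter $\tau$ of \cite{TVF} bounds a Frobenius norm, which can be $\sqrt m$ times our error, so the sampling densities are not directly comparable.

The guarantees of \cite{KM,LMR,LON} require the spectral separation. Theorem \ref{thm:quad} shows that, under Gaussian sampling, no method extends a nearly linear sample size to curvature classes that violate it by a fixed margin. The rates of \cite{AL} describe a different regime, in which $m$ is fixed and each neighborhood holds enough points to determine the local polynomial.

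For manifold sampling, where the width can be chosen, the results favor a radius slightly below $\sqrt2/\kappa$ over one slightly above it. For manifold learning, where narrow neighborhoods may be empty, they show that a wide one remains usable in this model as long as the third-order term $\eta$ is small. Our estimator involves large semidefinite programs. It shows that the optimal rate is attainable in polynomial time, but we have not implemented it.

\section{Concluding Remarks}\label{sec:concl}
\noindent For Gaussian local sampling with $K\le c_0m^2$, $\sigma\le1$ and fixed $\lambda\ne\sqrt2$, we have determined the minimax error of tangent space estimation up to logarithmic factors. The required sampling density changes from about $m$ to about $m^{3/2}$ at $\lambda=\sqrt2$. Several questions remain. We have not determined the logarithmic factors, the behavior at $\lambda=\sqrt2$, or the dependence on $\lambda$ when it grows with $m$. For cube sampling we have proved only the upper bounds, and for sampling from a ball only the lower bound of Theorem \ref{thm:ball}. It would also be useful to treat a tangential law that is unknown.

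\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:conc}}
In (a) and (b) we may assume that everything is real, by separating real and imaginary parts. The bound on $|u|$ is Gaussian concentration for Lipschitz functions. We recall the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}. If $g,g'$ are independent standard Gaussian vectors, $F$ is locally Lipschitz and integrable, and $\Psi$ is convex, then
\[
\E\Psi\big(F(g)-\E F(g)\big)\le\E\Psi\big(\tfrac\pi2\nabla F(g)g'\big).
\]
If $u=F(g)$, then given $g$ the vector $\nabla F(g)g'$ is Gaussian with covariance at most $a^2I$. By Jensen's inequality, $\E\Psi(u)\le\E\Psi(\frac\pi2ag'')$ for a standard Gaussian vector $g''$. The choice $\Psi(u)=|Xu|^p$ gives the first moment bound.

For scalar $F$, the same inequality gives $\|F-\E F\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}$. Since $|\nabla(u^TXu')|\le a|Xu'|+a'|X^Tu|$, the second moment bound follows from the first.

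For (b), matrices of size $d_1\times d_2$ satisfy $\Prob(\|\sum g_j''Q_j\|\ge t)\le(d_1+d_2)e^{-t^2/(2s^2)}$ \cite[Theorem 4.1.1]{Tropp}. By the comparison above, the $L^p$ norm of $\|\sum u_jQ_j\|$ for $p=\log^2m$ is at most $Cas\log m$. Markov's inequality proves (b). In the same way, the moment bounds in (a) imply the corresponding $\prec$ bounds.

For (c) we use the intrinsic Bernstein inequality \cite{Minsker}, \cite[Theorem 7.3.1]{Tropp}. Let $Y_j$ be independent centered matrices with $\|Y_j\|\le B$, and suppose that $\|\sum\E Y_jY_j^*\|$ and $\|\sum\E Y_j^*Y_j\|$ are at most $s^2$. For $t\ge s+B/3$,
\[
\Prob\Big(\Big\|\sum Y_j\Big\|\ge t\Big)\le8\Big(1+s^{-2}\sum\E\|Y_j\|_F^2\Big)\exp\Big(-\frac{t^2/2}{s^2+Bt/3}\Big).
\]
Apply it to copies of $H1_\Omega-\E H1_\Omega$, with $B=2b$, $s^2=kv^2$ and $t=(s+B)\log^2m$. All $k$ copies of $\Omega$ occur on an overwhelming event, and $\|\E H1_{\Omega^c}\|\le(m^C\Prob(\Omega^c))^{1/2}\le1/k$. \qed

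\subsection{Proof of Lemma \ref{lem:pca}}
The monomials in \eqref{eq:q} are uncorrelated. Hence
\begin{equation}\label{eq:D}
D=D_0+\tfrac\beta2\Delta,\qquad D_0=\sum_{i<j}h_{ij}h_{ij}^T,\qquad\Delta=\sum_ih_{ii}h_{ii}^T .
\end{equation}
As $\beta\le1$, we get $D\preceq\frac12\sum_{i,j}h_{ij}h_{ij}^T$. For a unit vector $\theta$, the matrix $(\ip{\theta,h_{ij}})_{i,j}$ has operator norm at most $\lambda/\sqrt m$, and so Frobenius norm at most $\lambda$. Also $|h_{ij}|\le\lambda/\sqrt m$. This proves the bounds on $D$, as well as $\Tr\Delta\le\lambda^2$.

By Lemma \ref{lem:conc}(a) and \eqref{eq:model}, $\|\E zz^T-\sigma^2I-\Pi-D\|\le C\eta+e^{-cm}$. Put $t=m+\sigma^2n$. The vector $z$ is $C$-regular and $\E|z|^2\le Ct$, so $|z|^2\prec t$. Lemma \ref{lem:conc}(c) applies to $H=zz^T$ with $b,v^2\prec t$, and gives a deviation $\prec\sqrt{t/k}$. The sample mean is $Ck^{-1/2}$-regular and has mean square at most $Ct/k$. Centering therefore changes the sample covariance by $\prec t/k$. \qed

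\subsection{Proof of Lemma \ref{lem:red}}
By Weyl's inequality, $\Pi+D$ has $N$ eigenvalues that are at least $1/4$. Thus $N\le4\Tr(\Pi+D)\le Cm$. Let $\Pi_V$ be the projector on $V$. It commutes with $\widehat\Sigma$, and $\|(I-\Pi_V)\widehat\Sigma\|\le1/2$. Since $\Pi=(\Pi+D)\Pi$,
\[
\|(I-\Pi_V)\Pi\|\le\tfrac12\|(I-\Pi_V)\Pi\|+\eps ,
\]
so $\|(I-\Pi_V)\Pi\|\le2\eps$. The polar factor $\iota:T_PS\to V$ of the restriction of $\Pi_V$ is therefore an isometry within $C\eps$ of the inclusion map. The projector $\Pi'$ on its range satisfies $\|\Pi'-\Pi\|\le C\eps$. Using $\Pi q=0$, we write
\[
\Pi_V\big(\bar x+q(\bar x)\big)=\iota\bar x+(\Pi_V-\Pi')q(\bar x)+\big[(\Pi_V-\iota)\bar x+(\Pi'-\Pi)q(\bar x)\big].
\]
The quadratic map $(\Pi_V-\Pi')q$ is normal to the range of $\iota$ and satisfies the same curvature bound. The bracket is a $C\eps$-Lipschitz function of $\bar x$. After centering, we add it to $\Pi_Vy'$ to form the new remainder. The projected noise is standard Gaussian in $V$. \qed

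\subsection{Proof of Lemma \ref{lem:id}}
We have $\ip{M_\theta,X}=\Cov(\theta^Ty,y^TXy)$. Lemma \ref{lem:conc}(a) thus gives $\|M\|_\flat\le C$ and $0\preceq\cC\preceq C$. It also shows that replacing $y$ by $\bar w$ changes $\cC$ by at most $C\eps$ in operator norm, and $M$ by at most $C\eps$ in the norm $\|\cdot\|_\flat$. Replacing $\bar w$ by $w$ changes them by at most $e^{-cm}$. It remains to compute the moments of $w$.

We use an orthonormal basis that starts with the sampling basis of the tangent space, and put $\beta'=\E(x_1^2-1)^3$. A monomial that contains an odd power of some coordinate has mean zero. Since $w^T\Pi w=|x|^2$, we obtain, with the notation of \eqref{eq:D},
\[
\E\big[(|x|^2-m)ww^T\big]=2\beta\Pi+4\beta D_0+\tfrac{\beta'}4\Delta=4\beta(\Pi+D)-2\beta\Pi+\big(\tfrac{\beta'}4-2\beta^2\big)\Delta .
\]
As $\|\Delta\|_F\le\lambda^2\le C\eps\sqrt m$, this and \eqref{eq:cov} prove \eqref{eq:four}.

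Let $A_a$ be supported on the tangent block, with entries $(h_{ij})_a$ for $i\ne j$ and $\beta(h_{ii})_a$ on the diagonal. It is zero when $a$ is a tangent index. For a unit vector $\theta$, the matrix $A_\theta=\sum\theta_aA_a$ has norm at most $2\lambda/\sqrt m$. Entries of $\E w^{\otimes3}$ with one or three tangent indices vanish, and $\E x_ix_jq_a=(A_a)_{ij}$. For normal indices,
\[
\E q_aq_bq_c=\Tr(A_aA_bA_c)+\big(\tfrac{\beta'}8-\beta^3\big)\sum_i(h_{ii})_a(h_{ii})_b(h_{ii})_c .
\]
Indeed, the products of three monomials of \eqref{eq:q} with nonzero mean are $(x_ix_j)(x_jx_l)(x_lx_i)$, $\frac12(x_i^2-1)(x_ix_l)^2$ and $\frac18(x_i^2-1)^3$. Their means are $1$, $\beta$ and $\beta'/8$. They correspond to the terms of the trace with three, two and one distinct indices. The correction tensor has Frobenius norm at most $Cm(\lambda/\sqrt m)^3\le C\eps$. We define $M^\circ$ as $\E w^{\otimes3}$ without this correction. Then $A_a=\Pi M^\circ_a\Pi$. For a normal index $a$ we have $M_a^\circ=A_a+B_a$, where $B_a=(\Tr(A_aA_bA_c))_{b,c}$ is supported on the normal block.

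(i) We have $\Phi(\Pi,\Pi)=(\ip{A_a,A_b})_{a,b}=2D_0+\beta^2\Delta$. The claims follow from \eqref{eq:D}.

(ii) The form $\Phi$ is bilinear and symmetric, so
\[
\Phi(\Pi,\Pi)-L_I(2\Pi-I)=\Phi(\Pi^\perp,\Pi^\perp)=\sum_{a>m}M_a^\circ\Pi^\perp M_a^\circ=\sum_{a>m}B_a^2 .
\]
If $c$ is a normal index, then $A_aM_c^\circ=A_aA_c$. Hence $L_I(A_a)_{bc}=\Tr(M_b^\circ A_aM_c^\circ)=\Tr(A_bA_aA_c)$ for every $b$. This says that $L_I(A_a)\Pi^\perp=B_a$. Multiplying by the transpose gives $B_a^2=L_I(A_a)\Pi^\perp L_I(A_a)$.

(iii) On unit vectors, the trilinear form $M^\circ$ is at most $3(2\lambda/\sqrt m)+m(2\lambda/\sqrt m)^3$. So $\|M_\theta^\circ\|\le C/\sqrt m$ for unit $\theta$, and the first bound follows from $\theta^T\Phi(X,Y)\theta=\Tr(M_\theta^\circ XM_\theta^\circ Y)$. The bound on $\|L_Y\|$ follows from \eqref{eq:phi}. Finally,
\[
\sum_\alpha|L_Y(E_\alpha)\theta|^2=\sum_{b,\alpha}\big(\Tr(M_b^\circ E_\alpha M_\theta^\circ Y)\big)^2\le\sum_b\|M_\theta^\circ YM_b^\circ\|_F^2\le\|M^\circ\|_\flat^4 ,
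\]
which bounds $\|L_Y\|_\flat$. \qed

\subsection{Proof of Lemma \ref{lem:est}}
Since $\E\zeta\zeta^T=0$ and $N\le Cm$, Lemma \ref{lem:conc}(a) gives, for $j=3,4$ and every fixed matrix $X$,
\begin{equation}\label{eq:zeta}
|\zeta|^2\prec m,\qquad\E\zeta\zeta^*\preceq CI,\qquad\E|\zeta^TX\zeta|^2\le C\|X\|_F^2,\qquad|\zeta^TX\zeta|\prec\|X\|_F .
\end{equation}
The norm $\|\cdot\|_\flat$ of a tensor is the operator norm of its $N\times N^2$ unfolding. By \eqref{eq:zeta}, Lemma \ref{lem:conc}(c) applies to $H=\zeta(\zeta\otimes\zeta)^T$ with $b\prec m^{3/2}$ and $v\prec m$. As $m\le k\le m^2$, this yields
\begin{equation}\label{eq:flat}
\|\widehat M'\|_\flat\prec1+m/\sqrt k+m^{3/2}/k\le3m/\sqrt k .
\end{equation}

Now fix a real symmetric tensor $M'$ with $\|M'\|_\flat\le1$. We have $\Phi_{\zeta^{\otimes3},M'}(X,Y)=\zeta\zeta^TXM'_{Y\zeta}$. As a linear map of $X$, this has the matrix $H=\zeta\zeta^T\otimes M'_{Y\zeta}$. Lemma \ref{lem:conc}(b) gives $\|M'_{Y\zeta}\|\prec1$. Moreover,
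\[
HH^*\preceq|\zeta|^2\|M'_{Y\zeta}\|^2\,(\zeta\zeta^*\otimes I),
\]
and $H^*H$ is the complex conjugate of $HH^*$. So Lemma \ref{lem:conc}(c) applies with $b,v^2\prec m$.

For $X=Y$, the same expression equals $H=\zeta u^T$, where $\theta^Tu=\zeta^TYM'_\theta Y\zeta$. By \eqref{eq:zeta}, $\E uu^*\preceq CI$ and $|u|^2\prec m$. Again $b,v^2\prec m$. We conclude that
\[
\|\Phi_{\widehat M-M,M'}(\cdot,Y)\|+\|\Phi_{\widehat M-M,M'}(Y,Y)\|\prec\sqrt{m/k}.
\]
For symmetric arguments we have $\Phi_{\widehat M,\widehat M'}-\Phi_{M,M}=\Phi_{\widehat M-M,\widehat M'}+\Phi_{\widehat M'-M,M}^T$. We condition on $\widehat M'$ in the first term and use \eqref{eq:flat}. Both errors relative to $\Phi_{M,M}$ are then $\prec(m/\sqrt k)\sqrt{m/k}=m^{3/2}/k\prec\cE$. By \eqref{eq:phi}, replacing $M$ by $M^\circ$ adds at most $C\eps$. \qed

\subsection{Proof of Lemma \ref{lem:sets}}
\emph{Distances.} By \eqref{eq:cov} and Lemma \ref{lem:id}(i),
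\begin{equation}\label{eq:fix}
\|\Pi-\widehat\Sigma+\tfrac12\Phi(\Pi,\Pi)\|_F\le C\eps\sqrt m .
\end{equation}
Let $\Lambda_{\alpha a}=\ip{E_\alpha,A_a}$. Then $\Lambda^T\Lambda=\Phi(\Pi,\Pi)$, so $\|\Lambda\|\le C$ and $\|\Lambda\Lambda^T\|_F\le C\sqrt m$. The matrix
\[
W_{(\alpha,\alpha'),\alpha''}=(\Lambda\Lambda^T)_{\alpha\alpha'}\ip{E_{\alpha''},\Pi^\perp}
\]
has rank at most one, and $\|W\|_*=\|\Lambda\Lambda^T\|_F\|\Pi^\perp\|_F\le C_2m$. For a linear map $L$, consider the block row
\[
R(L)=[L(A_1),\dots,L(A_N)]=[L(E_\alpha)]_\alpha\,(\Lambda\otimes I).
\]
It satisfies $\|R(L)\|\le C\|L\|_\flat$ and $\|R(L)\|_F\le C\sqrt m\|L\|$. We have
\[
\Theta(W)=R(\widetilde L_I)(I\otimes\Pi^\perp)R(\widetilde L_I)^T,
\]
and the sum in Lemma \ref{lem:id}(ii) is the same expression with $L_I$ in place of $\widetilde L_I$. By \eqref{eq:L}, the two differ by at most $C\eps\sqrt m$ in Frobenius norm. The same holds for $\widetilde L_I(Z)$ and $L_I(Z)$ with $Z=2\Pi-I$, whose Frobenius norm is $\sqrt N$. Together with \eqref{eq:fix}, this bounds $\dist(\Pi,\cF_0)$.

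For $\cF(Y,\rho)$, take $Z=\Pi-Y$. Then $\Phi(\Pi,\Pi)=L_Y(Y+2Z)+\Phi(Z,Z)$. Lemma \ref{lem:id}(iii) gives $\|\Phi(Z,Z)\|_F\le C\rho^2\sqrt m$. Since $\|Y+2Z\|\le3$, the claim follows from \eqref{eq:L} and \eqref{eq:fix}.

\emph{Oscillations.} Let $L$ be $\widetilde L_I$ or $\widetilde L_Y$. Let $Q$ be the matrix with columns $L(E_\alpha)\zeta$, and write $Q=\sum_c\zeta_cQ_c$. Then
\[
\sum_cQ_cQ_c^T=\sum_\alpha L(E_\alpha)^2,\qquad\sum_cQ_c^TQ_c=\big(\ip{L(E_\alpha),L(E_{\alpha'})}\big)_{\alpha,\alpha'} .
\]
These matrices have norms $\|L\|_\flat^2$ and $\|L\|^2$. Hence $\|Q\|\prec1$ by \eqref{eq:L} and Lemma \ref{lem:conc}(b).

Extend the adjoints $L^*$ and $\Theta^*$ linearly to complex matrices. The coordinate vector of $L^*(\zeta\zeta^T)$ is $Q^T\zeta$, which has norm $\prec\sqrt m$. For $L=\widetilde L_I$, the matrix $\Theta^*(\zeta\zeta^T)$ represents the map $Z\mapsto Q^TZQ$, so its operator norm is at most $\|Q\|^2\prec1$. Also $|\zeta^TX\zeta|\prec\sqrt m$ by \eqref{eq:zeta}. Lemma \ref{lem:conc}(c) with $v=b$ now gives
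\[
\|L^*\Xi\|_F\prec m/\sqrt k,\qquad\|\Theta^*\Xi\|\prec\sqrt{m/k}.
\]
Therefore
\[
\osc(\Xi,\cF_0)\le\sqrt N\|\widetilde L_I^*\Xi\|_F+C_2m\|\Theta^*\Xi\|\prec m\sqrt{m/k},\qquad\osc(\Xi,\cF(Y,\rho))\prec\rho m\sqrt{m/k}.
\]
Since $\sqrt{m/k}\prec\cE$, the proof is complete. \qed

\subsection{Proof of Lemma \ref{lem:desc}}
Write the argument of $\proj_\cF$ as $U-\gamma\Xi$. By \eqref{eq:cov}, \eqref{eq:four} and $\|X_t\|\le1$, the matrix $U-\Pi$ is within $C\eps\sqrt m$ of $\big(1-\gamma(\cC+2\beta)\big)(X_t-\Pi)$. Hence
\[
\|U-\Pi\|_F\le(1-2\beta\gamma)\|X_t-\Pi\|_F+C\eps\sqrt m .
\]
Projection on a closed convex set satisfies $\|\proj U'-\proj U\|_F^2\le\ip{U'-U,\proj U'-\proj U}$. It follows that
\[
\|\proj_\cF(U-\gamma\Xi)-\proj_\cF U\|_F^2\le\gamma\omega,\qquad\|\proj_\cF U-\Pi\|_F\le\|U-\Pi\|_F+\dist(\Pi,\cF).
\]
The projection on $\mathcal B$ does not increase the distance to $\Pi\in\mathcal B$. Thus
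\[
\|X_{t+1}-\Pi\|_F\le(1-2\beta\gamma)\|X_t-\Pi\|_F+C\eps\sqrt m+\dist(\Pi,\cF)+\sqrt{\gamma\omega}.
\]
We sum the geometric series. The initial error $\sqrt m$ is multiplied by at most $m^{-2}\le\eps$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}(i)}
We use the Davis--Kahan theorem \cite{DK} in the following form. If the $m$th and $(m+1)$th eigenvalues of a symmetric matrix $H$ differ by at least $\delta$, then the leading rank-$m$ projectors of $H$ and of a symmetric matrix $H'$ differ by at most $2\|H-H'\|/\delta$.

Let $\lambda<\sqrt2$. If $K<m+\sigma^2n$, then $\cE\ge1$ and there is nothing to prove. Otherwise the claim for PCA follows from Lemma \ref{lem:pca} with $k=K$.

Let $\lambda\ge\sqrt2$. The estimator uses at most $Ck\log^2m\le K$ samples. We apply Lemmas \ref{lem:pca}, \ref{lem:est} and \ref{lem:sets} a total of $O(\log^2m)$ times, each time conditionally on the earlier samples. All their conclusions thus hold on one overwhelming event.

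By Lemmas \ref{lem:sets} and \ref{lem:desc}, $\|Y_0-\Pi\|_F\le\rho_0\sqrt m$. Suppose that $\|Y_j-\Pi\|_F\le\rho_j\sqrt m$. The same lemmas give
\[
m^{-1/2}\|Y_{j+1}-\Pi\|_F\le C\big(\eps+\rho_j^2+\sqrt{\rho_j\eps}\big)\le\rho_j/2+C_3\eps=\rho_{j+1}.
\]
Here we used $C\sqrt{\rho_j\eps}\le\rho_j/4+C^2\eps$, and $C\rho_j\le C\rho_0\le1/4$, which holds for small $\eps$. Finally, $\rho_J\le\rho_0/m+2C_3\eps\le C\eps$.

By Lemma \ref{lem:id}(iii), $\Phi(Y_J,Y_J)-\Phi(\Pi,\Pi)=\Phi(Y_J-\Pi,Y_J+\Pi)$ has operator norm at most $C\eps$. By \eqref{eq:cov} and Lemma \ref{lem:est}, the matrix in Step 4 is therefore within $C\eps$, in operator norm, of
\[
\Pi+\Big(D-\frac1{2\beta}\Phi(\Pi,\Pi)\Big).
\]
By Lemma \ref{lem:id}(i), the second term is negative semidefinite and vanishes on the range of $\Pi$. The gap is thus at least $1$, and $\|\widehat\Pi-\Pi\|\le C\eps$. Lemma \ref{lem:red} transfers this bound to the original tangent space.

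Apart from averages and eigendecompositions, the estimator solves convex programs in $m^{O(1)}$ variables over products of operator, Frobenius and nuclear norm balls. These can be solved to accuracy $m^{-10}$ in polynomial time. Errors of that size are absorbed in \eqref{eq:L} and in the recursion of Lemma \ref{lem:desc}. \qed

\subsection{Proof of Lemma \ref{lem:vt}}
Denote the index $m+1$ by $0$, and the expectation to be bounded by $\rho^2$. Let $F(Z)=\E[O^T\hat u\hat u^TO\mid Z]$, defined for every $Z$ by integrating over $O$ and any randomness of the estimator. This matrix is positive semidefinite with trace one, and $\E F_{00}=1-\rho^2$. By invariance of the Haar measure, $F(ZR^T)=RF(Z)R^T$ for every rotation $R$. Hence
\[
R\,(\E F)\,R^T=\int F(Z)\,p(ZR)\,dZ .
\]
Take $R=\exp\big(t(e_je_0^T-e_0e_j^T)\big)$ and differentiate the $(j,0)$ entry at $t=0$, as the assumptions on $p$ allow. We get $\E F_{00}-\E F_{jj}=-\E F_{j0}s_j$. Since $F^2\preceq F$, we have $\sum_{j=1}^mF_{j0}^2\le F_{00}-F_{00}^2\le1-F_{00}$. Summing over $j$ and using the Cauchy--Schwarz inequality gives
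\[
m(1-\rho^2)-\rho^2\le\rho\sqrt\cI .
\]
If $\rho\le1/2$, the left side is at least $m/2$. \qed

\subsection{Proof of Lemma \ref{lem:fisher}}
\emph{The density.} Let $A$ be the $K\times d^2$ matrix with rows $u_i\otimes v_i/d$. Put $\Gamma=AA^T$ and $\mu_i=u_i^TUv_i/\sqrt d$. Given $X$ and $U$, we can write $y=a\mu+b\Gamma^{1/2}g$ with $g\sim N(0,I_K)$.

We need the following case of \cite[Theorem 3.3]{ALPT}. Consider $K\le\ell$ independent vectors in $\R^\ell$ whose unit linear forms have $\psi_1$ norms at most $C$. Suppose that, with probability $1-o(1)$, all their squared lengths lie in $[\frac78\ell,\frac98\ell]$. Then their Gram matrix divided by $\ell$ is within $\frac18+C\sqrt{K/\ell}\log(e\sqrt{\ell/K})$ of $I$ in operator norm, with probability at least $1-Ce^{-c\sqrt K}-o(1)$. The vectors $u_i\otimes v_i$ satisfy these assumptions with absolute constants, by Lemma \ref{lem:conc}(a) and the concentration of $|u_i|$ and $|v_i|$. For a small absolute constant $c_0$, therefore,
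\begin{equation}\label{eq:gram}
\Prob\big(\|\Gamma-I\|\le1/4\big)=1-o(1).
\end{equation}
This follows first for $K=\lfloor c_0m^2\rfloor$, and then for smaller $K$ by passing to a submatrix.

Let $\delta(X)$ be the largest of the numbers $|s_l(A)-1|$ and $|x_i|/\sqrt m-2$, where $s_1(A),\dots,s_K(A)$ are the singular values. Let $\chi=\min\{1,(2-4\delta)_+\}$. Then $\E\chi^2\ge1/2$ by \eqref{eq:gram}. On the support of $\chi$ we have $\frac14I\preceq\Gamma\preceq\frac94I$, $|x_i|\le3\sqrt m$ and $|\nabla\chi|\le C$. Let $\varphi$ be the standard Gaussian density, and $p_X(y)$ the conditional density of $y$ given $X$. We define
\[
p(X,y)=\varphi(X)\chi(X)^2p_X(y)/\E\chi^2 .
\]
It is Lipschitz, has compact support in $X$, and has Gaussian decay in $y$ together with its gradient. Its score is $s=\sum_is^{(i)}$, where
\[
s^{(i)}=2y_i\nabla_{x_i}\log\chi+y_i\nabla_{x_i}\log p_X-x_i\big(y_i+\partial_{y_i}\log p_X\big).
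\]
The change $x_i\to-x_i$ preserves $p$, reverses $s^{(i)}$, and preserves $s^{(l)}$ for $l\ne i$. Hence $\cI=\sum_i\E_p|s^{(i)}|^2$. We bound the contributions of the three terms, always on the support of $\chi$.

\emph{First term.} We have $\E[\mu_i^2\mid X]=\Gamma_{ii}$, so $\E[y_i^2\mid X]\le C$. The contribution is at most $C\E|\nabla\chi|^2\le C$.

\emph{Second term.} By Jensen's inequality, we may replace $p_X$ by the Gaussian density of $y$ given $X$ and $U$. Its logarithmic derivative in a coordinate $t$ of $x_i$ is
\[
\frac ab\ip{\Gamma^{-1/2}\partial_t\mu,g}+\frac12\big(g^THg-\Tr H\big),\qquad H=\Gamma^{-1/2}(\partial_t\Gamma)\Gamma^{-1/2}.
\]
Given $X$ and $U$, this has $L^4$ norm at most $C(|\partial_t\mu|+\|\partial_tA\|_F)$, while $y_i$ has $L^4$ norm at most $C(1+|\mu_i|)$. Summing over the coordinates of $x_i$, we find
\[
\sum_t|\partial_t\mu|^2=\sum_t\|\partial_tA\|_F^2=(|u_i|^2+|v_i|^2)/d\le C .
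\]
The contribution is therefore at most $C\sum_i\E_p(1+\mu_i^2)\le CK$.

\emph{Third term.} Fix $X$. For $j<j'$, let $\mathcal D_{jj'}$ be the derivative on $SO(d)$ along $U\mapsto\exp\big(t(e_je_{j'}^T-e_{j'}e_j^T)\big)U$. Then $\sum\mathcal D_{jj'}^2\mu_i=-(d-1)\mu_i$. By the Binet--Cauchy identity,
\[
\tau_{il}:=\frac1{d-1}\sum_{j<j'}\mathcal D_{jj'}\mu_i\,\mathcal D_{jj'}\mu_l=\frac{\ip{u_i,u_l}\ip{v_i,v_l}-\ip{u_i,Uv_l}\ip{u_l,Uv_i}}{d(d-1)} .
\]
Put $B=a^2\tau+b^2\Gamma-I$, and let $\phi$ be a smooth compactly supported function on $\R^K$. We integrate by parts in $U$ and in $g$, and then once more in $g$. This gives
\[
\E\big[y_i\phi(y)-\partial_i\phi(y)\mid X\big]=\E\Big[\sum_lB_{il}\,\partial_l\phi(y)\,\Big|\,X\Big]=b^{-1}\E\big[(B\Gamma^{-1/2}g)_i\,\phi(y)\mid X\big].
\]
The left side equals $\E[(y_i+\partial_{y_i}\log p_X)\phi(y)\mid X]$. Hence
\[
y+\nabla_y\log p_X=b^{-1}\E\big[B\Gamma^{-1/2}g\mid X,y\big].
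\]
Since $|x_i|^2\le9m$, the contribution is at most $Cm\,\E\|B\|_F^2$, where $X$ is now standard Gaussian.

For $i\ne l$, each of the two products in the numerator of $\tau_{il}$ has second moment $d^2$. So $\tau_{il}$ and $\Gamma_{il}$ have second moments at most $C/d^2$. On the diagonal, $\E(|u_i|^2|v_i|^2/d^2-1)^2\le C/d$ and $\E\ip{u_i,Uv_i}^4\le Cd^2$. Thus
\begin{equation}\label{eq:frob}
\E\|\tau-I\|_F^2+\E\|\Gamma-I\|_F^2\le C\big(K/m+K^2/m^2\big).
\end{equation}
As $B=a^2(\tau-I)+b^2(\Gamma-I)-(1-a^2-b^2)I$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:smooth}(ii)}
We take $P=0$ and treat the three terms of $\cE$ separately.

\emph{Curvature.} With probability at least $1-e^{-d/2}$ we have $\|G\|\le3\sqrt d$. The Hessian of \eqref{eq:prior} then has norm at most $(a+3b)/\sqrt d$. This is at most $\kappa$ for large $m$, provided that $\sqrt2(a+3b)<\lambda$. For $\lambda<\sqrt2$ we take $a=0$ and $b=\lambda/5$. For $\lambda>\sqrt2$ we take $b>0$ small and $a=\sqrt{1-b^2}$.

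Any estimator for our model gives one for noiseless hypersurfaces in $\R^{m+1}$. We pad the samples with zeros, add the noise, and replace the output by a nearest hyperplane of $\R^{m+1}$. This at most doubles the error. We apply it to $ZO^T$. Lemmas \ref{lem:vt} and \ref{lem:fisher} yield
\[
2\big(4\cR^2+e^{-d/2}\big)\ge\tfrac14\min\{1,m^2/\cI\}.
\]
Here $\cI\le CKm$ if $\lambda<\sqrt2$, and $\cI\le C(K+K^2/m)\le C(m+K^2/m)$ if $\lambda>\sqrt2$. In both cases the right side is at least $c\min\{1,\psi^2\}\ge c/m$. Hence $\cR\ge c\min\{1,\psi\}$.

\emph{Higher-order terms.} Let $\tan\alpha=c\min\{1,\eta\}$. Consider the two planes spanned by $e_2,\dots,e_m$ and $\cos\alpha\,e_1\pm\sin\alpha\,e_{m+1}$, and let $t$ be the coordinate of $x$ along this last vector. Fix a smooth function $\phi$ that vanishes near $0$ and equals $1$ on $[1/2,\infty)$. Put
\[
f_\pm(x)=t\,\phi(|x|^2/m)\tan\alpha\,\big(\sin\alpha\,e_1\mp\cos\alpha\,e_{m+1}\big).
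\]
These maps vanish near the origin and satisfy $\|\nabla^3f_\pm\|\le Cm^{-1}\tan\alpha\le C_s$. When $|x|^2\ge m/2$, both manifolds give the same point, with first coordinate $t/\cos\alpha$. The two samples can thus be coupled to agree with probability at least $1-Ke^{-cm}$. The tangent projectors differ by $\sin2\alpha$, so $\cR\ge c\min\{1,\eta\}$.

\emph{Noise.} This is the standard bound for a spiked covariance; see \cite{CMW}. We recall Fano's inequality. If each of $L$ laws has Kullback--Leibler divergence at most $I_0$ from a common law, then every test among them errs with average probability at least $1-(I_0+\log2)/\log L$.

Let $\sigma>0$ and $f=0$. A sample has law $N(0,\Pi+\sigma^2I)$, and the divergence between two such laws is $\|\Pi-\Pi'\|_F^2/(4\sigma^2(1+\sigma^2))$. If $n\ge2m$, we replace $e_1$ in the basis of $\R^m$ by $\cos\alpha\,e_1+\sin\alpha\,\theta$, where $\theta$ runs through a maximal $\frac12$-separated set of unit normal vectors. If $n<2m$, we do the same with the normal space. For small $\alpha$ we obtain $e^{cn}$ projectors whose differences are at least $c\alpha$ in operator norm and at most $C\alpha$ in Frobenius norm. With $\alpha=c\min\{1,\sigma\sqrt{n/K}\}$, Fano's inequality gives $\cR\ge c\alpha$. \qed

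\subsection{Proof of Theorem \ref{thm:ball}}
All constants in this proof are absolute. We work in $\R^{2m}\subset\R^n$ and take $f_l(x)=u^TG_lv/d$ for $l=1,\dots,m$, with independent standard Gaussian matrices $G_l$. A union bound over nets of three unit spheres gives $\sup_{|\theta|=1}\|\sum\theta_lG_l\|\le C\sqrt m$ with probability at least $1-e^{-m}$. In that case $\|\nabla^2f\|\le\lambda_0/\sqrt m$.

Let $Z$ be the $K\times2m$ matrix of samples. Given $X$, its last $m$ columns are independent with law $N(0,\Gamma)$, where $\Gamma$ is defined as in the proof of Lemma \ref{lem:fisher}. Write $x_i=t_ig_i$ with $g_i$ standard Gaussian and $t_i>0$. With probability $1-o(1)$, all $|t_i-1|$ are at most $C\sqrt{\log m/m}$. The entry $\Gamma_{il}$ is $t_i^2t_l^2$ times the corresponding entry for the $g_i$. By \eqref{eq:gram}, \eqref{eq:frob} and Markov's inequality, the event
\[
\|\Gamma-I\|\le\tfrac12,\qquad\|\Gamma-I\|_F^2\le C\big(K\log m/m+K^2/m^2\big)
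\]
has probability at least $1/2$. We condition on it.

By Stirling's formula, the uniform density on the ball is at most $C\sqrt m$ times the standard Gaussian density. On our event, the divergence of $N(0,\Gamma)$ from $N(0,I)$ is at most $\|\Gamma-I\|_F^2$. By the chain rule, the divergence of $Z$ from a standard Gaussian matrix is at most
\[
I_0=C\big(K\log m+K^2/m\big).
\]
The same bound holds for $ZO^T$, for every orthogonal $O$, because the reference law is invariant.

By a volume comparison, the operator norm unit ball of $\R^{m\times m}$ contains $2^{m^2}$ matrices at mutual distance at least $1/2$. Their graphs are $m$-planes whose projectors differ pairwise by at least $c$ in operator norm. We choose one $O$ for each of these planes. If $K\le cm^{3/2}$, then $I_0+\log2\le\frac12m^2\log2$. By Fano's inequality, every estimator then has error at least $c/2$ with average probability at least $1/2$. After removing the conditioning and the manifolds outside the class, this probability is still at least $\frac14-e^{-m}$. \qed

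\end{document}
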